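# SHARP CONDITIONS FOR EFFICIENT ESTIMATION OF FUNCTIONALS SMOOTH IN $L_p$, $1\le p\le 2$

Claude

*Autonomous unpublished manuscript*

Let $f$ belong to a Hölder ball of densities of smoothness $r$ on $[0,1]^d$. Let $\Lambda$ be a functional of Hölder smoothness $s>1$, with bounded derivatives, on the whole of $L_p$, $1\le p\le2$. We find the necessary and sufficient condition on $(r,d,p,s)$ for every such functional to have an asymptotically efficient estimator. We also find the worst-case minimax rate, up to a logarithm on one exceptional surface of parameters. The conditions valid for $p=2$ remain sharp for $s\le p$ and can be strictly weakened whenever $p<\min(s,2)$. For $p=1$ the exact condition is $s>1+d/(2r+2d)$.

*Key words and phrases:* smooth functional, asymptotic efficiency, plug-in estimator, signed resampling, total variation, minimax lower bound.

**Introduction.** How smooth must a functional $\Lambda$ and a density $f$ be for $\Lambda(f)$ to be efficiently estimable? Suppose that $f$ is a univariate density of smoothness $r$ and that the derivative of $\Lambda$ in $L_2$ is Hölder of index $\alpha$. Goldstein and Khas'minskii [7] showed, under regularity conditions, that an undersmoothed plug-in estimator is efficient if $\alpha>1/(2r-1)$. The one-step estimator of Khas'minskii and Ibragimov [8] needs $\alpha>1/(2r)$. These arguments bound the nonlinear part of the error by a power of the norm of the error of a density estimate. The recent general results for Banach spaces [12], [5] do the same with a preliminary estimate of the parameter.

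In this paper we determine the exact condition, over all estimators, for densities on a cube and functionals smooth on $L_p$, $1\le p\le 2$. This is the range in which the influence function is automatically square integrable. The density cannot be estimated faster in $L_p$ than in $L_2$, yet the answer depends on $p$. For smoothness in total variation ($p=1$) and $d=1$, it is $\alpha>1/(2r+2)$. In dimension $d$ the index $\alpha=1/2$ suffices for every $r>0$ if $p=1$, whereas for $p=2$ it requires $r>d$. For functionals of smoothness at least three, the familiar threshold $r>d/4$ becomes $r>d(p-1)/(2p)$.

For $s\le2$ our estimator starts from a plug-in estimator for a fictitious sample in which the fine oscillations of $f$ are magnified. This sample is not observed, but a signed kernel transfers any statistic of it to the real data without increasing the quadratic risk. The matching lower bounds come from random codes and a martingale inequality for their convex hulls.

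**1. Assumptions and notation.** Let $X_1,\dots,X_n$ be independent with density $f$ on $\Omega=[0,1]^d$, law $P_f$ and empirical measure $P_n$. Fix $r>0$, $L>1$, $1\le p\le2$ and $s>1$, and put
$$\rho=r/d,\qquad 1/p+1/q=1,\qquad 1/s+1/t=1,\qquad \nu=\lceil s\rceil-1 .$$
Positive constants $c,C$ depend only on these parameters, and $n$ is assumed large.

A1. The functional $\Lambda$ belongs to the class $\mathcal C_p^s$. That is, it is $\nu$ times Fréchet differentiable on $L_p(\Omega)$ and, in operator norm, for all $g,h\in L_p$,
$$\|\Lambda^{(i)}(g)\|\le1\quad(1\le i\le\nu),\qquad \|\Lambda^{(\nu)}(g)-\Lambda^{(\nu)}(h)\|\le\|g-h\|_p^{s-\nu}.$$
We write $\Lambda'(g)h=\langle T(g),h\rangle$ with $T(g)\in L_q\subset L_2$, and $\sigma_f^2=\operatorname{Var}_fT(f)(X_1)$.

A2. The density $f$ belongs to the Hölder ball $\mathcal F$. Its partial derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$, and those of the highest order are Hölder of index $r-\lceil r\rceil+1$ with constant $L$.

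For an estimator $\hat\Lambda_n$ let
$$\mathcal R_f(\hat\Lambda_n)=\Big(\mathbf E_f\big[\hat\Lambda_n-\Lambda(f)-(P_n-P_f)T(f)\big]^2\Big)^{1/2}.$$
We call $\hat\Lambda_n$ *efficient* if $\sup_{\mathcal F}\mathcal R_f(\hat\Lambda_n)=o(n^{-1/2})$. It is then asymptotically normal with the variance $\sigma_f^2$ of Levit's bound [14], and
$$\sup_{f\in\mathcal F}\big|n\mathbf E_f(\hat\Lambda_n-\Lambda(f))^2-\sigma_f^2\big|\to0.\tag{1}$$

The answer is governed by the exponent
$$\kappa=\begin{cases}\dfrac{s\rho}{2\rho+1},& s\le p,\\[2mm] \min\Big\{\dfrac{s\rho+s/p-1}{2\rho+1},\ \dfrac{s\rho}{2\rho+t/q}\Big\},& p<s\le2,\\[2mm] \min\Big\{\dfrac{s\rho}{2\rho+2/q},\ \dfrac{2\rho}{2\rho+1/q}\Big\},& s>2.\end{cases}\tag{2}$$
Put $\ell_n=\log n$ if $p<s\le2$ and $s/q=(2-s)\rho$, and $\ell_n=1$ otherwise.

Divide $\Omega$ into $D_j=2^{jd}$ dyadic cubes. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $r$ on each cube, and let $\Delta_j=\Pi_j-\Pi_{j-1}$. The same symbols denote their kernels. The kernel $\Pi_j(\cdot,x)$ is bounded by $CD_j$ and vanishes off the cube containing $x$. By Taylor's formula, with $a_j=C_0D_j^{-\rho}$ and a suitable constant $C_0$,
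$$\|f-\Pi_jf\|_\infty\le a_j,\qquad\|\Delta_jf\|_\infty\le a_j/2,\qquad \|\Pi_j(\cdot,x)\|_p\le CD_j^{1/q}.\tag{3}$$
Let $j(\beta)$ be the least $j$ with $D_j^{2\rho+\beta}\ge n$. At this level $na_j^2\asymp D_j^\beta$.

We now define the estimator for $s\le2$. Let $I=j(1)$ and $J=j(\min(1,t/q))$, so that $J=I$ if $s\le p$. Put
$$\pi_I=\tfrac12,\qquad \pi_j=a_j^2/(4L)\quad(I<j\le J),\qquad \pi_*=1-\textstyle\sum_j\pi_j.$$
A fictitious observation $V$, with law $Q_f$, equals a symbol $*$ with probability $\pi_*$ and a pair $(j,Z)$ with probability $\pi_j$. Here $Z$ has density $f$ if $j=I$, and density $1+\Delta_jf/a_j$ if $j>I$. Set
$$Y(*)=0,\qquad Y(I,z)=2\Pi_I(\cdot,z),\qquad Y(j,z)=\frac{a_j}{\pi_j}\Delta_j(\cdot,z)\quad(j>I).$$
For independent $V_1,\dots,V_n$, the function $\tilde f=n^{-1}\sum_iY(V_i)$ has mean $\Pi_Jf$. Define a signed kernel, which does not depend on $f$, by
$$M\phi(x)=\pi_*\phi(*)+\tfrac12\phi(I,x)+\sum_{I<j\le J}\pi_j\int\phi(j,z)\Big(1+\frac{\Delta_j(x,z)}{a_j}\Big)dz.$$
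Applying $M$ in each variable turns a function of $V_1,\dots,V_n$ into a function of $X_1,\dots,X_n$. With $P_n'$ the empirical measure of a second, independent sample, the estimator is
$$\hat\Lambda=M^{\otimes n}\Lambda(\tilde f)+P_n'(1-\Pi_J)\hat T,\qquad \hat T=M^{\otimes n}T(\tilde f).\tag{4}$$
Random elements of $L_2$, such as $\hat T$, are taken in jointly measurable versions.

**2. Main results.**

**Theorem 1.** *For every $\Lambda\in\mathcal C_p^s$ there are estimators $\hat\Lambda_n$ such that, uniformly in $\Lambda$,*
$$\sup_{f\in\mathcal F}\mathcal R_f(\hat\Lambda_n)\le C\ell_nn^{-\kappa}+o(n^{-1/2}).\tag{5}$$
*Conversely,*
$$\sup_{\Lambda\in\mathcal C_p^s}\ \inf_{\hat\Lambda_n}\ \sup_{f\in\mathcal F}\big(\mathbf E_f(\hat\Lambda_n-\Lambda(f))^2\big)^{1/2}\ge c\,(n^{-1/2}+n^{-\kappa}).\tag{6}$$

**Corollary 1.** *Every $\Lambda\in\mathcal C_p^s$ has an efficient estimator on $\mathcal F$ if and only if $\kappa>1/2$, that is, if and only if*
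$$\frac rd>\begin{cases}\dfrac1{2(s-1)},&s\le p,\\[2mm] \dfrac{\max\{3-2s/p,\ t/q\}}{2(s-1)},&p<s\le2,\\[2mm] \dfrac1{q\min(s-1,2)},&s>2.\end{cases}$$
*If this fails, there is a fixed $\Lambda\in\mathcal C_p^s$ for which no estimators satisfy even (1).*

For $p=1$ the smoothness of $f$ can be replaced by a one-sided preliminary approximation.

**Theorem 2.** *Let $p=1$, $1<s\le2$ and $n^{-1/2}\le\delta\le1$. Let $f_0$ be any known density on $\Omega$, and replace $\mathcal F$ by the set of all densities $f\ge(1-\delta)f_0$. Then (5) and (6) hold with $\delta^{2-s}n^{1-s}$ in place of $\ell_nn^{-\kappa}$ and $n^{-\kappa}$, uniformly in $\delta$ and $f_0$.*

**Proof of Theorem 1.** Call a random variable *negligible* if its root mean square obeys the bound in (5), uniformly in $f$ and $\Lambda$. We shall construct estimators from at most five independent samples of size $n$ such that
$$\hat\Lambda-\Lambda(f)-(P'-P_f)\Pi_JT(f)-(P''-P_f)(1-\Pi_J)T(f)\quad\text{is negligible}.\tag{7}$$
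Here $J$ is a nonrandom level, and $P',P''$ are empirical measures with nonrandom weights summing to one. Given $N$ observations, take $n=\lfloor N/5\rfloor$ and average over all permutations of the data. This turns both $P'$ and $P''$ into $P_N$ and does not increase the mean square of the remainder. Thus (5) follows from the next two lemmas.

**Lemma 1.** *If $s\le2$, the estimator (4) satisfies (7).*

**Lemma 2.** *If $s>2$, there is an estimator satisfying (7).*

Call two priors on $\mathcal F$ *indistinguishable* if the corresponding laws of the sample are within total variation distance $1/2$. If the values of $\Lambda$ under one such prior exceed those under the other by at least $\varepsilon$, every estimator has maximal quadratic risk at least $\varepsilon^2/16$ on their supports. A linear functional and two densities give the term $cn^{-1/2}$ in (6). This suffices for $p=1$, $s>2$, where $\kappa=1$. The rest of (6) is given by the third lemma.

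**Lemma 3.** *Let $p>1$ or $s\le2$. There are $\Lambda_n\in\mathcal C_p^s$ and two indistinguishable priors that $\Lambda_n$ separates by $cn^{-\kappa}$.*

We begin with the tools for the upper bounds. If $s\le2$ and $\xi=\sum_kd_k$ is a sum of martingale differences, Taylor's formula at each step gives
$$|\mathbf E\Lambda(g+\xi)-\Lambda(g)|\le\sum_k\mathbf E\|d_k\|_p^s\qquad\text{for all }g.\tag{8}$$
The right side can be much smaller than $\mathbf E\|\xi\|_p^s$. The first proposition shows that a uniform bound on the bias also controls the fluctuations, even if $\|\xi\|_p$ is large.

**Proposition 1.** *Let $s\le2$ and $\Lambda\in\mathcal C^s_p$. Let $\xi$ be the mean of $n$ independent copies $\zeta_i$ of a bounded centered vector $\zeta$ in a finite-dimensional subspace of $L_p$. Let $|\cdot|\le\|\cdot\|_q$ be a Hilbertian seminorm with $\mathbf E\langle y,\zeta\rangle^2\le C|y|^2$. Suppose that*
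$$\sup_g|\mathbf E\Lambda(g+\xi)-\Lambda(g)|\le\varepsilon\le1,\qquad\tau^2:=n\mathbf E\|\zeta/n\|_p^{2s}\le\varepsilon^2.$$
*Then, with $\gamma=2/(3t)$, for every $g$,*
$$\mathbf E|T(g+\xi)-T(g)|^2\le C\varepsilon^\gamma,\qquad\operatorname{Var}\big[\Lambda(g+\xi)-\langle T(g),\xi\rangle\big]\le C(\varepsilon^\gamma/n+\tau^2).$$

**Proof.** Comparing the biases at $g$ and $g+u$ gives
$$|\langle\mathbf ET(g+\xi)-T(g),u\rangle|\le2\varepsilon+2\|u\|_p^s.$$
Taking $\|u\|_p=\varepsilon^{1/s}$, we get $\|\mathbf ET(g+\xi)-T(g)\|_q\le\eta:=4\varepsilon^{1/t}$ for all $g$.

Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, and let $W=T(g+\xi_1+\dots+\xi_m)$. Integrating out one copy at a time,
$$|\mathbf E(W\mid\xi_1)-T(g+\xi_1)|\le m\eta,\qquad|\mathbf EW-T(g)|\le m\eta.$$
The $m$ variables $\mathbf E(W\mid\xi_l)-\mathbf EW$ are equally distributed and are projections of $W$ on mutually orthogonal subspaces. Since $|W|\le1$, each has second moment at most $1/m$. Hence
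$$\big(\mathbf E|T(g+\xi)-T(g)|^2\big)^{1/2}\le2m\eta+m^{-1/2}.$$
The choice $m=\lceil\eta^{-2/3}\rceil$ proves the first assertion.

That assertion remains true for $\xi^{(i)}=\xi-\zeta_i/n$, because $\mathbf E\|\zeta/n\|_p^{2(s-1)}\le\varepsilon^{2/t}$. Replacing $\xi$ by $\xi^{(i)}$ changes $\Lambda(g+\xi)-\langle T(g),\xi\rangle$ by at most
$$n^{-1}|\langle T(g+\xi^{(i)})-T(g),\zeta_i\rangle|+\|\zeta_i/n\|_p^s.$$
As $\zeta_i$ is independent of $\xi^{(i)}$, the Efron–Stein inequality gives the second assertion. ∎

**Proposition 2.** *For $f\in\mathcal F$, the operator $M^{\otimes n}$ is a contraction from $L_2(Q_f^n)$ to $L_2(P_f^n)$, also on functions with values in a Hilbert space. Moreover,*
$$M1=1,\qquad MY(x)=\Pi_J(\cdot,x),\qquad\mathbf E\langle y,Y\rangle^2\le6L\|y\|_2^2.$$

**Proof.** The $\Delta_j$ are mutually orthogonal projections that annihilate constants, and $1/2\le1+\Delta_jf/a_j\le3/2$. This gives the displayed relations and the identity $P_fM\phi=Q_f\phi$. Orthogonality and $f\le L$ also give
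$$\operatorname{Var}_fM\phi\le\frac12\int\phi(I,\cdot)^2f+2L\sum_{j>I}\frac{\pi_j^2}{a_j^2}\|\phi(j,\cdot)\|_2^2\le Q_f\phi^2.$$
Applied to $\phi-Q_f\phi$, this shows that $M$ is a contraction. Now apply $M$ in one variable at a time, and to each Hilbert coordinate. ∎

**Proof of Lemma 1.** Let $\xi=\tilde f-\Pi_Jf$. We verify the hypotheses of Proposition 1 with $|\cdot|=\|\cdot\|_2$ and $\varepsilon=C\ell_nn^{-\kappa}$. Write $D=D_I$.

If $s\le p$, the bias is at most $\mathbf E\|\xi\|_2^s\le C(D/n)^{s/2}\le\varepsilon$. Also $\tau^2\le Cn^{1-2s}D^s\le\varepsilon^2$.

Let $s>p$. We use (8), revealing the fictitious sample in two stages. At step $k\le D$ of the first stage we reveal those $V_i$ that lie in $A_k=\{I\}\times\Omega_k$, where $\Omega_k$ is the $k$th cube of level $I$. Let $\bar A_k$ be the complement of $A_1\cup\dots\cup A_k$. Then $Q_f(A_k)\le C/D$ and $Q_f(\bar A_k)\ge1/2$. The functions
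$$m_k=\mathbf E(Y\mid V\in\bar A_k)=\frac{\Pi_Jf-\Pi_I(f1_{\Omega_1\cup\dots\cup\Omega_k})}{Q_f(\bar A_k)}$$
are therefore uniformly bounded, and $|m_k-m_{k-1}|\le C/D$ off $\Omega_k$. The martingale difference $d_k$ is the mean of $n$ independent copies of the centered random function
$$e_k=1_{A_k}(V)(Y-m_{k-1})+1_{\bar A_k}(V)(m_k-m_{k-1}).$$
We have $\mathbf Ee_k(x)^2\le CD$ on $\Omega_k$ and $\mathbf Ee_k(x)^2\le C/D$ elsewhere. Hölder's inequality on these two sets gives
$$\mathbf E\|d_k\|_p^2\le C(D^{1-2/p}+D^{-1})/n\le CD^{1-2/p}/n.$$
The first stage thus contributes at most $CD^{1-s/p}(D/n)^{s/2}\asymp b_I$ to (8), where
$$b_j=n^{1-s}a_j^{2-s}D_j^{s/q}=a_j^s\Big(\frac{D_j^{t/q}}{na_j^2}\Big)^{s-1}.$$

In the second stage we reveal $V_1,\dots,V_n$ completely, one at a time. By (3) this contributes at most
$$Cn^{1-s}\,\mathbf E\big[\|Y\|_p^s1_{\bar A_D}(V)\big]\le C\sum_{I<j\le J}b_j.$$
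The sequence $b_j$ is geometric, and it is constant exactly when $s/q=(2-s)\rho$. Its end terms $b_I$ and $b_J\asymp a_J^s$ have the two exponents in the second line of (2). So the bias is at most $\varepsilon$. Since $na_j^2\ge c$ for $j\le J$, we also have
$$\tau^2\le Cn^{1-2s}D^{2s/q}+C\sum_{I<j\le J}\frac{b_j^2}{na_j^2}\le C\sum_{I\le j\le J}b_j^2\le\varepsilon^2.$$

In both cases put $h=f-\Pi_Jf$, $P'=P_n$ and $P''=P_n'$. By Proposition 2 the expression in (7) equals
$$M^{\otimes n}\big[\Lambda(\tilde f)+\langle T(\tilde f),h\rangle-\Lambda(f)-\langle T(f),\xi\rangle\big]+(P_n'-P_f)(1-\Pi_J)(\hat T-T(f)).$$
Since $\tilde f+h=f+\xi$, the bracket differs from $\Lambda(f+\xi)-\Lambda(f)-\langle T(f),\xi\rangle$ by at most $a_J^s\le Cn^{-\kappa}$. The first term is therefore negligible by Propositions 1 and 2. By the same propositions, the second has mean square at most
$$\frac Ln\,\mathbf E\|T(\tilde f)-T(f)\|_2^2\le\frac Cn\big(\varepsilon^\gamma+a_J^{2(s-1)}\big)=o(1/n).\qquad∎$$

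**Proof of Lemma 2.** If $p=1$, Lemma 1 with $s=2$ already gives a remainder $o(n^{-1/2})$. Let $p>1$. We may assume $s\le4$, since $\kappa$ is constant for $s\ge4$. Put
$$J=j(2/q),\qquad\omega_j=D_j^{1/q}n^{-1/2},\qquad\omega=\omega_J\asymp a_J,\qquad h=f-\Pi_Jf.$$
Then $\omega^s\le Cn^{-\kappa}$. Let $\zeta_i=\Pi_J(\cdot,X_i)-\Pi_Jf$, so that $\|\zeta_i\|_p\le C\omega\sqrt n$. For $m\in\{n,2n\}$ let $\xi_m=m^{-1}\sum_{i\le m}\zeta_i$, and let $\hat f_m=\Pi_Jf+\xi_m$ be the projection estimate.

*Bias.* We claim that
$$\mathbf E\Lambda(f+\xi_m)=\Lambda(f)+\frac1{2m}\mathbf E\Lambda''(f)[\zeta_1,\zeta_1]+O(\omega^s+\omega^3n^{-1/2}).\tag{9}$$
By A1, $\|\Lambda''(g+v)-2\Lambda''(g)+\Lambda''(g-v)\|\le C\|v\|_p^{s-2}$. Hence, for $\|u\|_p=1$, the functional
$$G(g)=\omega^{-2}[\Lambda(g+\omega u)-2\Lambda(g)+\Lambda(g-\omega u)]$$
satisfies $|G(g)-\Lambda''(g)[u,u]|\le C\omega^{s-2}$ and $\|G''(g)\|\le C\omega^{s-4}$. Let $S_i=m^{-1}\sum_{l\le i}\zeta_l$. The argument of (8), with exponent 2, gives $|\mathbf EG(f+S_i)-G(f)|\le C\omega^{s-2}$. Therefore
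$$|\mathbf E\Lambda''(f+S_i)[u,u]-\Lambda''(f)[u,u]|\le C\omega^{s-2}.$$
Expand each increment $\Lambda(f+S_i)-\Lambda(f+S_{i-1})$ to second order, and use this bound conditionally on $\zeta_i$. The Taylor remainders total at most $Cn(\omega/\sqrt n)^{\min(s,3)}$. This proves (9).

Proposition 1 applies with exponent 2, $\varepsilon=C\omega^2$ and $\tau^2\le C\omega^4/n$. Together with (9) it shows that
$$2\Lambda(f+\xi_{2n})-\Lambda(f+\xi_n)-\Lambda(f)-\langle T(f),2\xi_{2n}-\xi_n\rangle\quad\text{is negligible}.\tag{10}$$
Next,
$$\Lambda(f+\xi_m)=\sum_{l=0}^{\nu}\frac{1}{l!}\Lambda^{(l)}(\hat f_m)[h,\dots,h]+O(\omega^s).$$
The term $l=0$ is observed. We estimate the others from three further samples. For $l=1$ use $P_n'(1-\Pi_J)T(\hat f_m)$. As in Lemma 1, its error is $(P_n'-P_f)(1-\Pi_J)T(f)$ plus a negligible term. In view of (10), it remains to estimate $A[h,\dots,h]$ with negligible error, where $A$ is a given symmetric $l$-linear form of norm at most one and $l\in\{2,3\}$.

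*Multilinear terms.* Write $h=\sum_{j>J}h_j$ with $h_j=\Delta_jf$. Sorting the indices gives
$$A[h,\dots,h]=\sum_{J<j_1\le\dots\le j_{l-1}}A[h_{j_1},\dots,h_{j_{l-1}},Uf].$$
Here $k=j_{l-1}$ and $U=c'\Delta_k+c''(1-\Pi_k)$, with multiplicities $c',c''\le6$ depending on the indices. A term of this sum is at most $Ca_k\prod_{i<l}a_{j_i}$ in absolute value.

The same term can be estimated with root mean square error at most
$$Cn^{-1/2}\prod_{i<l}\omega_{j_i}.\tag{11}$$
To do so, let $\hat h_i$ be the mean of $\Delta_{j_i}(\cdot,X)$ over the $i$th new sample. Put $y=A[\hat h_1,\dots,\hat h_{l-1},\cdot]\in L_q$, and average $Uy$ over the $l$th sample. For any bounded linear map $\mathcal A$ from $L_p$ to a Hilbert space,
$$\mathbf E\|\mathcal A\hat h_i\|^2\le C\|\mathcal A\|^2(a_{j_i}^2+\omega_{j_i}^2)\le C\|\mathcal A\|^2\omega_{j_i}^2.$$
By iteration $\mathbf E\|y\|_2^2\le C\prod_i\omega_{j_i}^2$, so the last averaging has error at most (11). Now replace each $\hat h_i$ in turn by $h_{j_i}$. Conditionally on the other samples, the change has variance at most $L/n$ times the squared $L_2$ norm of the form with its $i$th argument left free. Since $\|Uf\|_p\le Ca_k\le C\omega_{j_i}$, the bound (11) holds again.

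Estimate each term in this way or by zero, whichever has the smaller bound. Only finitely many estimates are nonzero. Put $\vartheta=\rho/(\rho+1/q)$, so that $\omega_j^\vartheta a_j^{1-\vartheta}\asymp n^{-\vartheta/2}\asymp\omega$ for all $j$. For $l=2$ the total error is at most
$$C\sum_j\min(a_j^2,\ \omega_jn^{-1/2})\le Cn^{-2\rho/(2\rho+1/q)}=Cn^{-2\vartheta/(1+\vartheta)}.$$
For $l=3$, bounding the minimum by a weighted geometric mean, it is at most
$$C\sum_{J<j\le k}(\omega_j\omega_kn^{-1/2})^\vartheta(a_ja_k^2)^{1-\vartheta}\le C\omega^3\sum_{k>J}(k-J)a_k^{1-\vartheta}\le Cn^{-\vartheta(4-\vartheta)/2}.$$
Since $(4-\vartheta)(1+\vartheta)\ge4$, both errors are $O(n^{-\kappa})$. ∎

For the lower bounds we give $\mathbb R^D$ the norms and inner product of the uniform probability on $D$ points. For $\theta_1,\dots,\theta_N\in\{-1,1\}^D$ write $\Theta\lambda=\sum_j\lambda_j\theta_j$, and let $|\lambda|_u$ denote the ordinary $\ell_u$ norm on $\mathbb R^N$. For $\lambda$ in the probability simplex put
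$$\Psi(\lambda)=\sup\ \sum_k\mathbf E\|\Theta(\lambda^{k}-\lambda^{k-1})\|_q^t,\qquad B=\max\{1,\sup_\lambda\Psi(\lambda)\}.$$
The first supremum is over martingales $(\lambda^k)$ in the simplex that start at $\lambda$ and have finitely many steps and values. Let $s\le2$, so that $t\ge2$. Then
$$\|z\|_q^t\le D^{(1-t/q)_+}\|z\|_t^t\le D^{(1-t/q)_+}\|z\|_\infty^{t-2}\|z\|_2^2.\tag{12}$$
By orthogonality of martingale differences,
$$B\le CD^{(1-t/q)_+}.\tag{13}$$

**Proposition 3.** *Let $s\le2$. There is a differentiable $F$ on $\mathbb R^D$ with*
$$0\le F(x)-\max_j\langle\theta_j,x\rangle\le\tfrac18,\qquad\|F'(x)\|_q\le1,\qquad\|F'(x+z)-F'(x)\|_q\le CB^{s-1}\|z\|_p^{s-1}.$$

**Proof.** Let $F(x)=\sup_\lambda\{\langle\Theta\lambda,x\rangle+\Psi(\lambda)/(8B)\}$. This function is convex and 1-Lipschitz, and it satisfies the first bound. By concatenating martingales,
$$\Psi\big(\tfrac{\lambda+\lambda'}2\big)\ge\tfrac12\big(\Psi(\lambda)+\Psi(\lambda')\big)+\big\|\Theta\tfrac{\lambda-\lambda'}2\big\|_q^t.$$
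It follows that
$$\tfrac12\big(F(x+z)+F(x-z)\big)-F(x)\le\sup_{w\ge0}\Big\{w\|z\|_p-\frac{w^t}{8B}\Big\}\le(8B)^{s-1}\|z\|_p^s.$$
By convexity $F$ is differentiable, and its first-order Taylor remainder lies between $0$ and $2(8B)^{s-1}\|z\|_p^s$. Convexity also gives
$$\langle F'(x+z)-F'(x),u\rangle\le F(x+z+u)-F(x)-\langle F'(x),z+u\rangle.$$
Taking the supremum over $\|u\|_p=\|z\|_p$ completes the proof. ∎

For a random code, (13) can be greatly improved.

**Proposition 4.** *Let $2\le t<q<\infty$ and $\log N\le D^{t/q}$, and let the $\theta_j$ be independent and uniform on $\{-1,1\}^D$. Then $B\le C$ with probability tending to one as $D\to\infty$.*

**Proof.** Put $K=D^{t/q}$. With probability tending to one, for all $\lambda\in\mathbb R^N$,
$$\|\Theta\lambda\|_q\le C(|\lambda|_2+D^{-c}|\lambda|_1),\tag{14}$$
$$\|\Theta\lambda\|_2^2\le C(K/D)(|\lambda|_1^2+D^2|\lambda|_\infty^2).\tag{15}$$

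To see (14), expand $\|\Theta\lambda\|_u^u$ for an even integer $u\ge q$. The tuples in which every index occurs an even number of times contribute at most $C|\lambda|_2^u$. Every other tuple has as coefficient a mean of $D$ independent signs. By Hoeffding's inequality and a union bound over $N^u$ tuples, all these means are at most $C(K/D)^{1/2}$ in absolute value.

To see (15), consider the polytope $\{|\lambda|_1\le1,\ |\lambda|_\infty\le1/D\}$. Its vertices have at most $D$ nonzero entries, all equal to $\pm1/D$, so there are at most $(2N+1)^D$ of them. At a vertex the coordinates of $\sqrt D\,\Theta\lambda$ are independent and 1-subgaussian. Hence $\mathbf E\exp(D^2\|\Theta\lambda\|_2^2/4)\le2^{D/2}$. A union bound gives $\|\Theta\lambda\|_2^2\le CK/D$ on the polytope, and (15) follows by homogeneity.

Fix $\Theta$ satisfying (14) and (15), and a martingale $\lambda^0,\dots,\lambda^m$ in the simplex. With $b=D^{-2}$, split it coordinatewise as $\lambda^k=u^k+v^k$, where $u^k=\min(\lambda^k,b)$. Then $u^k$ is a supermartingale. Put
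$$c^k=u^{k-1}-\mathbf E_{k-1}u^k\ge0,\qquad\mu^k=u^k+\sum_{i\le k}c^i,$$
so that $\mu^k$ is a martingale. Writing $d$ for increments, we have $d\lambda^k=d\mu^k-c^k+dv^k$. We bound the three parts separately.

First, $|c^k|_1\le1$ and $\sum_k\mathbf E|c^k|_1\le1$. Hence $\sum_k\mathbf E\|\Theta c^k\|_q^t\le1$.

Second, a supermartingale $0\le U_k\le\bar U$ with compensator increments $\gamma_k$ satisfies
$$\mathbf E\Big(\sum_k\gamma_k\Big)^2\le2\mathbf E\sum_k\gamma_k\sum_{i\ge k}\gamma_i\le2\mathbf E\sum_k\gamma_kU_{k-1}\le2\bar U\,\mathbf E\sum_k\gamma_k.$$
Applying this to $|u^k|_1$ and to each coordinate of $u^k$ gives $\mathbf E|\mu^m|_1^2\le C$ and $\mathbf E|\mu^m|_2^2\le Cb$. By (15),
$$\sum_k\mathbf E\|\Theta\,d\mu^k\|_2^2\le\mathbf E\|\Theta\mu^m\|_2^2\le CK/D.$$
As $\|\Theta\,d\mu^k\|_\infty\le3$, inequality (12) yields $\sum_k\mathbf E\|\Theta\,d\mu^k\|_q^t\le CD^{1-t/q}K/D=C$.

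Third, let $\varphi(x)=x\log(x/b)-x+b$ for $x\ge b$, and $\varphi(x)=0$ otherwise. Since $\varphi''(x)=1/x$ for $x>b$,
$$\varphi(y)-\varphi(x)-\varphi'(x)(y-x)\ge\frac{\big((y-b)_+-(x-b)_+\big)^2}{2(x+y)}.$$
Sum over coordinates and steps, and use the Cauchy–Schwarz inequality. This gives
$$\sum_k\mathbf E|dv^k|_1^2\le4\,\mathbf E\sum_j\varphi(\lambda^m_j)\le8\log D.$$
Also $\sum_k\mathbf E|dv^k|_2^2\le\sum_k\mathbf E|d\lambda^k|_2^2\le1$. By (14), $\sum_k\mathbf E\|\Theta\,dv^k\|_q^2\le C$. The same holds for the $t$th powers, since $\|\Theta\,dv^k\|_q\le2$. ∎

**Proof of Lemma 3.** Let $f_0\ge1/2$ be a density satisfying A2 with $(1+L)/2$ in place of $L$. The choice $f_0=1$ suffices here, but others are needed for the corollary. Let $H(x)=\operatorname{sign}(x_1-1/2)$ on $\Omega$. Choose a smooth $\psi$ supported in the interior of $\Omega$ with $|\psi|\le1$, $\int\psi=0$ and $\int\psi H>0$.

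For a number $\beta\in(0,1]$ to be specified, let $D=D_{j(\beta)}$ and $a=c_0D^{-\rho}$, where $c_0$ is a small constant. Then
$$a\asymp n^{-\rho/(2\rho+\beta)},\qquad na^2\le c_0^2D^\beta,\qquad na^2\to\infty.$$
Transplant $\psi$ and $H$ to the $D$ cubes, without changing their heights, to obtain $\psi_i$ and $H_i$. For $\theta\in[-1,1]^D$ and $g\in L_p$ put
$$f_\theta=f_0+a\sum_i\theta(i)\psi_i,\qquad(Rg)(i)=D\int gH_i\Big/\int\psi H.$$
Then $f_\theta\in\mathcal F$, $\|Rg\|_p\le C\|g\|_p$ and $R(f_\theta-f_0)=a\theta$.

The likelihood ratio of the sample under $f_\theta$ has second moment at most $e^{2na^2}$ under $f_0$. Let $N=\lceil e^{3na^2}\rceil$, and draw $\theta_1,\dots,\theta_N,\theta_1',\dots,\theta_N'$ independently from any one law on $[-1,1]^D$. The average likelihood ratios of the two lists differ in expected mean square by at most $2e^{2na^2}/N\to0$. So the uniform priors on the two lists are indistinguishable with probability tending to one. We use them in the first three of the following cases.

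*Case A: $s\le2$, $\beta=1$.* Draw from the uniform law on $\{-1,1\}^D$. Outside an event of probability $N^2e^{-D/32}\to0$, all $\langle\theta_i,\theta_j'\rangle\le1/4$. The function of Proposition 3 then has $F(\theta_j)\ge1$ and $F(\theta_j')\le3/8$. Let $\chi$ be smooth, equal to $0$ below $1/2$ and to $1$ above $3/4$. The functional
$$\Lambda_n(g)=c\,a^sB^{1-s}\,\chi\big(F(R(g-f_0)/a)\big)$$
belongs to $\mathcal C_p^s$ and separates the priors by $ca^sB^{1-s}$. By (13) this is at least $ca^sD^{-(s/p-1)_+}$. We obtain the exponent in the first line of (2) and the first exponent in its second line. For $p=1$ the latter is the minimum.

*Case B: $1<p<s\le2$, $\beta=t/q$.* Use the same construction. By Proposition 4 we may take $B\le C$. The separation is $ca^s$, which gives the other exponent in the second line of (2).

For $s>2$ and $p>1$ we use the following result of Figiel, Lindenstrauss and Milman [6]: *for $2\le q<\infty$ there is a subspace $\mathcal E\subset\mathbb R^D$ of dimension $m\ge cD^{2/q}$ on which $\|y\|_q\le C\|y\|_1$.* (For $q>2$ their theorem gives $\|y\|_q\le C\|y\|_2$, and Hölder's inequality does the rest. For $q=2$ this is their theorem on $\ell_1^D$.) By duality, the orthogonal projection $\Gamma$ onto $\mathcal E$ satisfies $\|\Gamma x\|_2\le C\|x\|_p$.

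Let $y$ be uniform on the Euclidean unit sphere of $\mathcal E$, and obtain $\theta$ by truncating its coordinates to $[-1,1]$. We have $\|y\|_1\ge c$, and $\min(u^2,|u|)\ge\epsilon(|u|-\epsilon)$ for $0<\epsilon\le1$. Hence
$$\|\Gamma\theta\|_2\ge\langle\theta,y\rangle\ge c_1>0.\tag{16}$$
For fixed $\theta'\in[-1,1]^D$, both $\langle y,\theta'\rangle$ and $\langle\theta,\theta'\rangle$ are odd 1-Lipschitz functions of $y$. By concentration on the sphere they are centered and subgaussian with variance parameter $C/m$.

*Case C: $s>2$, $\beta=2/q$.* Draw the two lists from the law of $\theta$. For independent draws, (16) shows that $\|\Gamma(\theta-\theta')\|_2\ge\langle\theta-\theta',y\rangle\ge c_1/2$ outside an event of probability $e^{-cm}$. For small $c_0$, all $2N$ projections are thus $c_1/2$-separated with probability tending to one. Let $\chi$ be smooth, equal to $1$ near zero and to $0$ above $(c_1/8)^2$. Put
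$$\Lambda_n(g)=c\,a^s\sum_{j\le N}\chi\big(\|\Gamma(R(g-f_0)/a-\theta_j)\|_2^2\big).$$
The summands have disjoint supports, so $\Lambda_n\in\mathcal C_p^s$. The separation is $ca^s$.

*Case D: $s>2$, $\beta=1/q$.* Take $f_0=1$, and compare the point mass at $f_0$ with the law of $f_\theta$. With $\theta'$ an independent copy of $\theta$, the chi-square divergence of the laws of the sample is at most
$$\mathbf E\exp\big(na^2\|\psi\|_2^2\langle\theta,\theta'\rangle\big)-1\le\exp(Cn^2a^4/m)-1\le e^{Cc_0^4}-1.$$
The priors are therefore indistinguishable for small $c_0$. Let $S_n(g)=\|\Gamma Rg\|_2^2$ and $\Lambda_n=cS_n/(1+S_n)\in\mathcal C_p^s$. By (16) the separation is $ca^2$.

Cases C and D give the last line of (2). This proves the lemma, and with it Theorem 1. ∎

**Proof of Corollary 1.** Sufficiency follows from (5). Let $\kappa\le1/2$. It is enough to find one functional which, along a sequence $n_k\to\infty$, separates indistinguishable priors by $cn_k^{-1/2}$, while $\sigma_f\to0$ uniformly on their supports.

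Suppose first that the exponent $\kappa$ comes from Case A, B or C. Then $\Lambda_n$ and its derivatives up to order $\nu$ tend to zero uniformly, and $\Lambda_n'=0$ on the supports of the priors. Let $v(x)=x_1-1/2$, and at stage $k$ use $f_0=1+c2^{-k}v$. Choose smooth functions $0\le\chi_k\le1$ with disjoint compact supports, each equal to one near the corresponding value $\langle v,f_0\rangle$. If $n_k$ is large enough, the functional $\chi_k(\langle v,\cdot\rangle)\Lambda_{n_k}$ agrees with $\Lambda_{n_k}$ near the supports of the $k$th priors. By Leibniz's rule we may also arrange that it and its derivatives up to order $\nu$ are at most $2^{-k}$, and that its $\nu$th derivative has Hölder constant at most 2. These functionals have disjoint supports. A constant multiple of their sum thus belongs to $\mathcal C_p^s$ and has the required property.

In Case D take $n_k$ corresponding to increasing dyadic levels, and put $S=\sum_kS_{n_k}$. Functions $w_k=\sum_iy_k(i)H_i$ belonging to different levels are martingale differences. If each $y_k$ lies in its subspace $\mathcal E$, Burkholder's and Minkowski's inequalities give
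$$\Big\|\sum_kw_k\Big\|_q^2\le C\sum_k\|w_k\|_q^2\le C\sum_k\|y_k\|_2^2.$$
By duality $S(g)\le C\|g\|_p^2$, so $cS/(1+S)\in\mathcal C_p^s$. On the supports of the $k$th priors the earlier terms of $S$ vanish, because $\int\psi=0$. The later terms sum to at most a constant times the squared $L_2$ error of the histogram approximation of $f$ at the next chosen level. This is $o(n_k^{-1/2})$ if the sequence grows fast enough, so the separation persists. Finally, $\sigma_f^2\le CS(f)\to0$ on these supports. ∎

**Proof of Theorem 2.** The function $\bar f=f_0+(f-f_0)/(2\delta)$ is a density with $\bar f\ge f/2$, since
$$2\delta(\bar f-f/2)=(1-\delta)f-(1-2\delta)f_0\ge\delta^2f_0.$$
Let $V$ be drawn from $\bar f$ with probability $\delta^2$, and let $V=*$ otherwise. Call its law $Q_f$ and put
$$M\phi(x)=(1-\delta^2)\phi(*)+\delta^2\int\phi f_0+\frac\delta2\Big(\phi(x)-\int\phi f_0\Big).$$
Then $M1=1$, $P_fM\phi=Q_f\phi$ and $\operatorname{Var}_fM\phi\le Q_f\phi^2$. As before, $M^{\otimes n}$ is a contraction.

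Let $\Pi_j$ now be the projection onto piecewise constant functions. Put $Y(*)=0$ and $Y(z)=(2/\delta)(\Pi_j(\cdot,z)-\Pi_jf_0)$. Then $\|Y\|_1\le4/\delta$ and $MY(x)=\Pi_j(\cdot,x)-\Pi_jf_0$. By (8) and $n\delta^2\ge1$, Proposition 1 applies with
$$\varepsilon=Cn\delta^2(n\delta)^{-s}=C\delta^{2-s}n^{1-s},\qquad|y|^2=\mathbf E\langle y,Y\rangle^2/16.$$
Let $f_j=f_0+\Pi_j(f-f_0)$ and $\hat\Lambda^{(j)}=M^{\otimes n}\Lambda\big(f_0+n^{-1}\sum_iY(V_i)\big)$. We obtain
$$\mathbf E_f\big[\hat\Lambda^{(j)}-\Lambda(f_j)-(P_n-P_f)\Pi_jT(f_j)\big]^2\le C(\varepsilon^2+\varepsilon^\gamma/n).$$
As $j\to\infty$, we have $f_j\to f$ in $L_1$ and $\Pi_jT(f_j)\to T(f)$ boundedly almost everywhere. For fixed $n$ the $\hat\Lambda^{(j)}$ are uniformly bounded. Take a weak-star limit of a subsequence in $L_\infty(\Omega^n)$. It does not depend on $f$, and it is a weak limit in every $L_2(P_f^n)$. Lower semicontinuity of the norm gives the upper bound.

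For the lower bound let $D=\lceil n\delta^2\rceil$ and $a=c_0\delta$. Divide $\Omega$ into $D$ pairs of sets, all of equal $f_0$-mass. Let $H_i$ equal $1$ and $-1$ on the two sets of the $i$th pair, and $0$ elsewhere. Put
$$f_\theta=f_0\Big(1+a\sum_i\theta(i)H_i\Big),\qquad (Rg)(i)=D\int gH_i.$$
If $D$ is large, Case A gives the separation $ca^sD^{1-s}\asymp\delta^{2-s}n^{1-s}$. If $D$ is bounded, this quantity is $O(n^{-1/2})$. The bound $cn^{-1/2}$ always holds, by a linear functional and two densities of the same form with one pair of sets and $a=cn^{-1/2}$. ∎

**3. Discussion.** We compare these results with earlier work.

Goldstein and Khas'minskii [7] and Khas'minskii and Ibragimov [8] give sufficient conditions for $p=2$ and $s=1+\alpha\le2$. Corollary 1 shows that, on the cube, the condition of [8] is also necessary exactly when $s\le p$ within the range $s\le2$. The setting of [7] is the real line, which we have not treated.

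For $p=2$ the exponents in (2) are the expected ones, and we regard this case as essentially known. Thresholds for general smooth functionals in Gaussian white noise are due to Ibragimov, Nemirovskii and Khas'minskii [9] and Nemirovski [16]. The exponent $4\rho/(4\rho+1)$ goes back to Bickel and Ritov [2] and Birgé and Massart [3]. Our treatment of the cubic term by resolution levels follows the approach of [11] and [18], and the extrapolation in (10) is the usual jackknife device.

Koltchinskii and Zhilova [13], Koltchinskii and Li [12], and Chang and Kuchibhotla [5] treat functionals on general Banach spaces. Their bounds contain the $s$th power of the norm of the error of a preliminary estimator. In our setting that term cannot be smaller in order than $n^{-s\rho/(2\rho+1)}$, whatever $p$ is. By Theorem 1 it can be improved by a power of $n$ for $p<s\le2$, whenever it dominates $n^{-1/2}$. The qualitative reason is classical: for $p<2$ the space $L_p$ has no bump functions of smoothness greater than $p$ (see Bonic and Frampton [4]).

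Jourdain and Tse [10] prove a central limit theorem for functionals of the empirical measure whose derivative is Hölder of index greater than $1/2$ in total variation. They use a telescoping argument of the type (8). Their result is close to the upper bound in Theorem 2 for $\delta=1$ and $s>3/2$. Theorem 2 shows that this index is critical and gives the exact gain from a preliminary approximation. Balakrishnan, Kennedy and Wasserman [1] show, for several functionals, that one-step estimators are optimal when only the accuracy of a preliminary estimate is known. For the functionals and neighborhoods of Theorem 2, in contrast, the one-step bound $\delta^s$ is improved by the factor $(n\delta^2)^{s-1}$.

Several tools come from other subjects. The tensorization in Proposition 2 is akin to the chi-square description of less noisy channels by Makur and Polyanskiy [15]. The passage from a martingale inequality to a uniformly convex function in Proposition 3 is Pisier's method [17], in the form used for online learning in [19]. The comparison of two random lists is Wyner's soft covering argument [20].

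Finally, we note the limitations of the results. The gain for $p<2$ uses smoothness of $\Lambda$ outside $\mathcal F$, including at rough functions of either sign. The estimators of Theorem 1 use the values of $r,L,p,s$, and we make no claim about their computational cost. We have not decided whether the factor $\log n$ on the surface $s/q=(2-s)\rho$ is necessary. It has no effect on Corollary 1.
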